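\documentclass[12pt, letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\large \bf Parameter-Dependent S-Procedure And\\
The Worst-Case Size Of Parameter-Independent LMI}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
We study linear matrix inequalities (LMIs) whose data are polynomials in $k$ parameters and whose unknowns may depend on these parameters. Such an inequality is to be replaced by a parameter-independent system of LMIs that is affine in its free term. The system must accept only feasible inequalities, and it must accept all normalized inequalities that are feasible with margin $\varepsilon$. Its size is the total number of entries of its matrices. For every fixed family of inequalities on a compact semialgebraic set, a suitable grid gives size $O(\varepsilon^{-k/2})$. The exponent $k/2$ is optimal in the worst case. For every $\eta>0$ there is a fixed family, given by an S-procedure with several constant constraints, for which every system has size at least $c\,\varepsilon^{-k/2+\eta}$. For $k=1,2$ the same lower bound holds for the sum of the matrix dimensions. In this second measure Gusev's recursive use of the Yakubovich lemma attains the exponent $k/2$, when the domain is a cube and the unknowns have constant coefficients. For $k\ge3$ the optimal exponent of the second measure is not determined.

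\section{Introduction}

Robustness analysis by the S-procedure or by Lyapunov functions leads to an LMI that has to be solved at every value of a parameter. S.~V.~Gusev \cite{Gusev} showed how to remove the parameter when the data are polynomial. The unknown is taken to be a polynomial (see also P.-A.~Bliman \cite{Bliman}), and the parameters are eliminated one by one with a matrix version of the Yakubovich lemma. The result is a sequence of ordinary LMIs of growing dimension. The rate of growth is not estimated in \cite{Gusev}. We ask how fast the growth has to be, for this method and for any other.

We begin with upper bounds. For $k$ parameters and margin $\varepsilon$ it is enough to check the LMI at $O(\varepsilon^{-k/2})$ well-chosen points. This holds even if the coefficients of the unknowns depend on the parameters and no bound on the unknowns is available. On a cube, with constant coefficients of the unknowns, the recursion of \cite{Gusev} needs an LMI of dimension $O(\varepsilon^{-k/2})$.

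The main result is a lower bound on the total number of matrix entries, with exponent arbitrarily close to $k/2$. It applies to every parameter-independent system that is affine in the free term of the inequality, with any number of auxiliary variables. Thus, in the worst case, no choice of basis functions, multipliers or sum-of-squares certificates has a better exponent than gridding. For one and two parameters the bound also holds for the dimension of the LMI, so the exponent of the recursion of \cite{Gusev} cannot be improved.

Error bounds are known for particular methods. Y.~Oishi \cite{Oishi} gave one for the division of the parameter domain. For sum-of-squares hierarchies for scalar polynomials see M.~Laurent and L.~Slot \cite{LS} and the optimal degree bounds announced in \cite{Blom}. Degree bounds say nothing about LMIs of a different structure. C.~Scheiderer \cite{Sch} and H.~Fawzi \cite{Fawzi} proved that cones of nonnegative polynomials and of separable matrices in general have no exact LMI description, but their theorems give no rate of approximation. The quantitative lower bounds for arbitrary semidefinite formulations in \cite{LRS,GHR,KL,OAI,PP} concern problems of growing dimension. Here the problem is fixed, only $\varepsilon$ varies, and the exponent has to be found exactly.

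Our proof borrows a plan from the latter works, in particular from P.~Kothari and A.~Lin \cite{KL} and from \cite{OAI}. One averages a positive semidefinite factorization, factors the average with small high-order Fourier coefficients, and applies a functional of the kind introduced by D.~Grigoriev \cite{Grig}. Lemma~\ref{lem:avg} is a version of this principle for spheres, and we claim no priority for the principle. In our argument the plan does not produce a contradiction. It produces a factorization of another matrix, with the same block sizes. The example of Section~5 makes that matrix concentrate on the scale $\varepsilon^{1/2}$, up to an arbitrarily small loss in the exponent, and this gives the sharp bound.

\section{Reduction of a parameter-dependent LMI}

Consider the inequality in $h\in\bR^l$
\begin{equation}\label{LMI}
L(p,h)=G(p)-\sum_{i=1}^l h_iE_i(p)>0,\qquad p\in\cD .
\end{equation}
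Here $\cD\subset\bR^k$ is a compact semialgebraic set, and $G,E_i$ are real symmetric polynomial matrices of dimension $n$. A {\it family} is obtained by fixing $\cD$, $n$, the matrices $E_i$ and an integer $d\ge1$. The free term $G$ then runs over the space $\cG$ of symmetric polynomial matrices of degree at most $d$. Let $\|G\|$ be the largest modulus of a coefficient of an entry of $G$.

We call $G$ {\it feasible} if \eqref{LMI} has a solution for each $p\in\cD$. By \cite[Theorem~1]{Gusev}, the solution can then be chosen continuous in $p$. Define the {\it margin} $\mu(G)$ by
$$
\mu_p(G)=\sup_h\lambda_{\min}L(p,h),\qquad \mu(G)=\inf_{p\in\cD}\mu_p(G).
$$

Consider a finite system
\begin{equation}\label{R}
R_j(G,\xi)>0,\qquad j=1,\dots,J,
\end{equation}
where $R_j$ is a real symmetric matrix of dimension $n_j$ that is affine in $G\in\cG$ and in an auxiliary vector $\xi$ jointly. The system {\it accepts} $G$ if it is solvable in $\xi$. We call it an {\it $\varepsilon$-reduction} of the family if
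\begin{itemize}
\item[(a)] every accepted $G$ is feasible;
\item[(b)] every $G$ with $\|G\|\le1$ and $\mu(G)\ge\varepsilon$ is accepted.
\end{itemize}
The {\it order} and the {\it size} of \eqref{R} are
$$
N=\sum_j n_j,\qquad S=\sum_j n_j^2 .
$$
The dimension of $\xi$ and the coefficients of $R_j$ are arbitrary and may depend on $\varepsilon$. Affinity in $G$ is what keeps \eqref{R} an LMI when design variables enter $G$ affinely, as in \cite[Sections~7 and~8]{Gusev}. Hermitian blocks can be replaced by real blocks of twice the dimension.

\begin{theorem}\label{th:grid}
For every family there is a constant $C$ such that for each $\varepsilon\in(0,1)$ the family has an $\varepsilon$-reduction with $N\le S\le C\varepsilon^{-k/2}$.
\end{theorem}

\begin{proof}
Consider the compact semialgebraic set
$$
\cX=\{(p,Z)\mid p\in\cD,\ Z\ge0,\ \tr Z=1,\ \tr ZE_i(p)=0,\ i=1,\dots,l\}.
$$
By the minimax theorem, $\mu_p(G)=\min\{\tr ZG(p)\mid (p,Z)\in\cX\}$, where $\min\emptyset=+\infty$. If $\cX$ is empty, every $G$ is feasible and there is nothing to prove.

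We use the Yomdin--Gromov lemma in the cellular form of G.~Binyamini and D.~Novikov \cite{BN}. It states that a bounded semialgebraic subset of $\bR^e$ is a finite union of images of $C^2$ maps $(0,1)^e\to\bR^e$ with bounded derivatives of order at most two, such that the $i$-th coordinate of each map depends only on the first $i$ arguments. (We add dummy arguments to cells of lower dimension.) For $\cX$ these maps have the form
$$
(u,u')\mapsto(\pi(u),Z(u,u')),\qquad u\in(0,1)^k.
$$
They are Lipschitz, so they extend to the closed cube with values in $\cX$. Let $P$ be the union of the images of the grid $\{0,1/q,\dots,1\}^k$ under the maps $\pi$. Then $|P|=O(q^k)$.

Fix one of the maps and fix $u'$. Put $f(u)=\tr Z(u,u')G(\pi(u))$. The function $f(u)-C'\|G\||u|^2$ is concave on $[0,1]^k$, where $C'$ depends only on the family. Write $u=\sum\lambda_ju_j$ as a convex combination of the vertices of its grid cell. Then
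$$
\min_j f(u_j)\le\sum\lambda_jf(u_j)\le f(u)+C'\|G\|\sum\lambda_j|u_j-u|^2\le f(u)+kC'\|G\|q^{-2}.
$$
Hence $\min_{p\in P}\mu_p(G)\le\mu(G)+kC'\|G\|q^{-2}$. Take the least $q\ge1$ with $2kC'q^{-2}\le\varepsilon/2$. The system
$$
\|G\|<2,\qquad L(p,h^{(p)})>\tfrac{\varepsilon}{2}I_n\quad(p\in P)
$$
in the variables $h^{(p)}$ satisfies (a) and (b). It consists of $2\dim\cG$ scalar inequalities and $O(\varepsilon^{-k/2})$ blocks of dimension $n$.
\end{proof}

\section{Reduction by the Yakubovich lemma}

Let $\cD=[-1,1]^k$. Let $h(p)$ be a polynomial of degree at most $2s$ in each variable, where $s\ge d$, and suppose that the $E_i$ are constant. Each step of the recursion in \cite[Section~7]{Gusev} removes one variable $p_i$ and introduces two multipliers. The multiplier $H_2$ is the Gram matrix of a term with weight $1-p_i^2$. The multiplier $H_1$ parametrizes all Gram matrices of the zero polynomial. With half-degree $s$ at every step, the final system therefore says that
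\begin{equation}\label{gram}
L(p,h(p))=\sum_{I\subset\{1,\dots,k\}}\ \prod_{i\in I}(1-p_i^2)\,Z_I(p)^*R_IZ_I(p),\qquad R_I>0 .
\end{equation}
Here $Z_I$ is the Kronecker product of $I_n$ with the column of monomials of degree at most $s-1$ in each $p_i$, $i\in I$, and at most $s$ in each other variable. Once the linear equations in \eqref{gram} are solved, we have a system of the form \eqref{R} with Hermitian blocks of total dimension $n(2s+1)^k$.

\begin{theorem}\label{th:rec}
Suppose that $\cD=[-1,1]^k$ and the matrices $E_i$ are constant; then for each $\varepsilon\in(0,1)$ the system \eqref{gram} is an $\varepsilon$-reduction for some $s=O(\varepsilon^{-1/2})$. Its order is $O(\varepsilon^{-k/2})$.
\end{theorem}

\begin{proof}
Property (a) is evident. For (b) we adapt the kernel method of \cite{LS}. Let $\Sigma_s$ be the closed cone of right-hand sides of \eqref{gram} with $R_I\ge0$. Average the Chebyshev identities $1=T_j^2+(1-p_i^2)U_{j-1}^2$ over $j=0,\dots,s$ and multiply over $i$. This represents $I_n$ with all $R_I>0$. Hence $I_n+Q\in\Sigma_d\subset\Sigma_s$ for all $Q\in\cG$ with $\|Q\|\le c$, where $c>0$ does not depend on $s$.

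The Jackson kernel $1+2\sum_{j=1}^{2s}\lambda_jT_j(x)T_j(x')$ is nonnegative on $[-1,1]^2$, and $|1-\lambda_j|\le Cj^2s^{-2}$; see \cite{LS}. Let $\cK$ be the integral operator, with respect to the Chebyshev probability measure, whose kernel is the product of $k$ such kernels. Then $\cK I_n=I_n$, $\cK\cG\subset\cG$, and $\|\cK G-G\|\le C's^{-2}\|G\|$. By the Markov--Luk\'acs theorem, $\cK$ maps continuous positive semidefinite functions into $\Sigma_s$.

Let $\|G\|\le1$ and $\mu(G)\ge\varepsilon$. Choose a continuous $h$ with $L(p,h(p))>\frac\varepsilon2I_n$. Then
$$
L(\cdot,\cK h)=\cK\bigl(L(\cdot,h)-\tfrac\varepsilon2I_n\bigr)+\bigl(\tfrac\varepsilon4I_n+G-\cK G\bigr)+\tfrac\varepsilon4I_n .
$$
If $C's^{-2}\le c\varepsilon/4$, the first two terms lie in $\Sigma_s$. The third makes all Gram matrices positive definite.
\end{proof}

\section{Lower bound for the parameter-dependent S-procedure}

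Let $X$ be a real $\nu\times\nu$ matrix, regarded as a vector of dimension $n=\nu^2$. Let $E_1,\dots,E_l$ be the matrices of the quadratic forms
$$
X_{ij}X_{i'j'}-X_{ij'}X_{i'j},\qquad i<i',\ j<j'.
$$
Denote by $\cS_\nu$ the family with these constant $E_i$ and with $d=2$. Inequality \eqref{LMI} is then the S-procedure for positivity of the form $G(p)$ under the constraints that all $2\times2$ minors of $X$ vanish. (To obtain nonnegative multipliers, write each constraint as two inequalities.) In particular, (a) implies the weaker property
\begin{itemize}
\item[(a$'$)] every accepted $G$ satisfies $(y'\otimes y'')^\top G(p)(y'\otimes y'')\ge0$ for all $p\in\cD$ and $y',y''\in\bR^\nu$.
\end{itemize}

\begin{theorem}\label{th:main}
Suppose that $\cD\subset\bR^k$ has nonempty interior and $0<\eta<1$; then there are an integer $\nu=O(k^2/\eta)$ and constants $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and a system \eqref{R} satisfies {\rm(a$'$)} and {\rm(b)} for the family $\cS_\nu$, then
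$$
S\ge c\,\varepsilon^{-k/2+\eta},\qquad N\ge c\,\varepsilon^{-\min(k,2)/2+\eta}.
$$
\end{theorem}

Since only (a$'$) is assumed, the bounds also hold for systems that certify the constrained inequality without using multipliers at all.

Define the {\it size exponent} of a family as the upper limit of $\log S/\log(1/\varepsilon)$ as $\varepsilon\to0$, where $S$ is the least size of an $\varepsilon$-reduction. Define the {\it order exponent} in the same way.

\begin{corollary}
For every $k\ge1$ the supremum of the size exponents of families with $k$ parameters equals $k/2$.
\end{corollary}

\begin{corollary}
For $k=1,2$ the supremum of the order exponents also equals $k/2$. It is unchanged if only families on the cube with constant $E_i$ are admitted, and for these families the recursion of \cite{Gusev} achieves order $O(\varepsilon^{-k/2})$.
\end{corollary}

For $k\ge3$ our results, together with $N^2\ge S$, only place the supremum of the order exponents between $\max(1,k/4)$ and $k/2$. The degree $d=2$ in Theorem~\ref{th:main} cannot be lowered. Indeed, for $d=1$ and constant $E_i$ the function $\mu_p(G)$ is concave in $p$, so on a cube it suffices to check the vertices.

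The remaining sections prove Theorem~\ref{th:main}.

\section{Example. A biquadratic form with a rapidly varying certificate}

Let $\sigma=(\sigma_0,\sigma_1,\sigma_2)\in\bR^3$ and $v=(v_0,v_1,v_2,w)\in\bR^5$, where $w\in\bR^2$. Put
$$
P_\pm=\sigma_1v_1\pm\sigma_2v_2,\qquad Q_\pm=\sigma_1v_2\mp\sigma_2v_1 .
$$
For $t\in\bR^2$ and $\delta>0$ let $r=(|t|^2+\delta^2)^{1/2}$, and define
\begin{equation}\label{F}
\begin{split}
F_t(\sigma,v)={}&(\sigma_1^2+\sigma_2^2)(v_1^2+v_2^2)-2\sigma_0\langle t,w\rangle P_+-2\delta\sigma_0v_0P_-\\
&+(|t|^2+\delta^2)\,\sigma_0^2(|w|^2+v_0^2).
\end{split}
\end{equation}
The form is quadratic in $t$. Its first term equals both $P_+^2+Q_+^2$ and $P_-^2+Q_-^2$. Hence
\begin{equation}\label{sos}
F_t=\Bigl|r\sigma_0w-\frac trP_+\Bigr|^2+\Bigl(r\sigma_0v_0-\frac\delta rP_-\Bigr)^2+\frac{|t|^2}{r^2}Q_+^2+\frac{\delta^2}{r^2}Q_-^2 .
\end{equation}
In this certificate $P_-^2$ has the weight $\delta^2/r^2$, which is concentrated in the region $|t|=O(\delta)$. We show that every approximate certificate of bounded degree behaves in this way.

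For a vector-valued polynomial $U(\sigma,v)$, let $\Delta U$ be its coefficient at $\sigma_1v_1$ minus its coefficient at $\sigma_2v_2$.

\begin{lemma}\label{lem:ex}
For every $K$ and $C_0\ge1$ there are $c_*,c,C>0$ with the following property. Suppose that $r\le1$, $0\le\theta\le c_*\delta$, and $U$ is a polynomial of degree at most $K$, with values in any Euclidean space, such that
\begin{equation}\label{comp}
C_0^{-1}\sqrt{F_t}-\theta\le|U|\le C_0\sqrt{F_t}+\theta\quad\text{on }[-1,1]^8;
\end{equation}
then $c\,\delta/r\le|\Delta U|\le C\delta/r$.
\end{lemma}

\begin{proof}
The constants below depend only on $K$ and $C_0$. Let $U_{ij}$ be the component of $U$ of degree $i$ in $\sigma$ and $j$ in $v$. Fix $(\sigma,v)\in[-1,1]^8$ and write $F=F_t(\sigma,v)$. The polynomial $U(\lambda\sigma,\lambda'v)$ in $(\lambda,\lambda')$ is bounded by $C_0\sqrt F+\theta$ on $[0,1]^2$. Lagrange interpolation gives $|U_{ij}(\sigma,v)|\le C(\sqrt F+\theta)$.

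Next,
$$
U(\lambda\sigma,\lambda v)=U(\lambda\sigma,0)+U(0,\lambda v)-U(0,0)+\sum_{i,j\ge1}\lambda^{i+j}U_{ij}(\sigma,v).
$$
The first three terms have norm at most $\theta$. So for $0<\lambda\le1$
$$
C_0^{-1}\lambda^2\sqrt F\le4\theta+\lambda^2|U_{11}(\sigma,v)|+C\lambda^3(\sqrt F+\theta).
$$
Taking for $\lambda$ a small constant, we find that the bilinear map $W=U_{11}$ satisfies
\begin{equation}\label{W}
c\sqrt{F_t}-C\theta\le|W|\le C(\sqrt{F_t}+\theta)\quad\text{on }[-1,1]^8 .
\end{equation}

Let $e_i$ and $f_i$, $i=0,1,2$, be the coordinate vectors corresponding to $\sigma_i$ and $v_i$. Put $\kappa=\delta/r$ and $\tau=(0,0,0,t/r)\in\bR^5$. By \eqref{sos}, $F_t$ vanishes at the following six points of $[-1,1]^8$:
$$
\begin{array}{lll}
(e_0+re_1,\ f_1+\tau+\kappa f_0),&(e_0,f_1),&(e_1,\ \tau+\kappa f_0),\\
(e_0+re_2,\ f_2+\tau-\kappa f_0),&(e_0,f_2),&(e_2,\ \tau-\kappa f_0).
\end{array}
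$$
At these points $|W|\le C\theta$. By bilinearity,
$$
|W(e_0,\tau+\kappa f_0)+rW(e_1,f_1)|\le C\theta,\qquad
|W(e_0,\tau-\kappa f_0)+rW(e_2,f_2)|\le C\theta .
$$
Subtraction gives
$$
|r\,\Delta U+2\kappa W(e_0,f_0)|\le C\theta .
$$
We have $F_t(e_0,f_0)=r^2$ and $\theta\le c_*\delta\le c_*r$. For small $c_*$, \eqref{W} therefore gives $c\delta\le\kappa|W(e_0,f_0)|\le C\delta$. Decreasing $c_*$ once more, we obtain $c\delta\le r|\Delta U|\le C\delta$.
\end{proof}

\section{Factorization of averaged matrix functions}

An arbitrary system \eqref{R} does not provide a polynomial certificate. The two lemmas of this section will be used to extract one.

Let $\bS$ be the unit sphere of $\bR^4$ with its uniform probability measure, and let $0<\rho\le1/2$. For $x\in\bS^M$ and $b\in\{\pm1\}^M$, denote by $T_bA(x)$ the mean of a function $A$ over the product of two-dimensional spheres
$$
\{y\in\bS^M\mid\langle x_j,y_j\rangle=\rho b_j,\ j=1,\dots,M\}.
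$$
For $I\subset\{1,\dots,M\}$ put $b^I=\prod_{j\in I}b_j$. Let $\cA$ be the algebra of real block-diagonal matrices with given block dimensions. The Frobenius and operator norms are denoted by $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

\begin{lemma}\label{lem:avg}
Suppose that $A:\bS^M\to\cA$ is a bounded Borel function with positive semidefinite values; then there is a Borel function $\beta\ge0$ with $\int\beta^2\le\int\|A\|_F^2$, and for every $x\in\bS^M$ there are rectangular matrices $V_I$, such that for all $b$, $I$, $I'$
$$
T_bA(x)=\Bigl(\sum_Ib^IV_I\Bigr)^{\!\top}\Bigl(\sum_Ib^IV_I\Bigr),\qquad
V_I^\top V_{I'}\in\cA,\qquad
\|V_I\|_{op}^2\le(2\rho)^{|I|}\beta(x).
$$
\end{lemma}

\begin{proof}
Put $\psi=\arcsin\rho$ and $\omega=\cot\psi\ge1/(2\rho)\ge1$.

First let $M=1$. By the Funk--Hecke formula, $T_{\pm1}$ multiplies spherical harmonics of degree $j$ by
$$
\frac{\sin((j+1)(\pi/2\mp\psi))}{(j+1)\cos\psi}.
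$$
For even $j$ these two numbers coincide and have modulus at most $1$. For odd $j$ they are opposite and have modulus $|\sin((j+1)\psi)|/((j+1)\cos\psi)\le1/\omega$. So the functions $A_0=\frac12(T_1+T_{-1})A$ and $A_1=\frac12(T_1-T_{-1})A$ satisfy
\begin{equation}\label{FH}
\int\bigl(\|A_0\|_F^2+\omega^2\|A_1\|_F^2\bigr)\le\int\|A\|_F^2 .
\end{equation}

Define symmetric matrices $Y,Z$ by $Y\pm Z=(T_{\pm1}A(x))^{1/2}$. Then $A_0=Y^2+Z^2$ and $A_1=YZ+ZY$. In particular $\|A_0\|_F^2\ge\tr Y^4$. Since $Y\pm Z\ge0$,
$$
0\le\tr\bigl(Z(Y-Z)Z(Y+Z)\bigr)=\tr ZYZY-\tr Z^4 .
$$
Consequently $\|A_1\|_F^2=2\tr Y^2Z^2+2\tr ZYZY\ge2\tr Y^2Z^2+2\tr Z^4$. Put
$$
\Gamma=(Y,\sqrt\omega Z)^\top(Y,\sqrt\omega Z)\ge0 .
$$
Then
\begin{align*}
\|\Gamma\|_F^2=\|Y^2+\omega Z^2\|_F^2&=\tr Y^4+2\omega\tr Y^2Z^2+\omega^2\tr Z^4\\
&\le\|A_0\|_F^2+\omega^2\|A_1\|_F^2 .
\end{align*}
By \eqref{FH}, $\int\|\Gamma\|_F^2\le\int\|A\|_F^2$. The function $\Gamma$ is bounded and Borel. Its four blocks $\Gamma_{ii'}$, $i,i'\in\{0,1\}$, lie in $\cA$, and
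$$
T_bA=(Y+bZ)^2=\sum_{i,i'}(b/\sqrt\omega)^{i+i'}\Gamma_{ii'} .
$$

For general $M$, apply this construction to $A$ in the first variable, then to the resulting $\Gamma$ in the second variable, and so on. This is possible because $2\times2$ matrices over $\cA$ again form a block-diagonal algebra, up to a permutation of coordinates. We obtain a positive semidefinite function $\Gamma(x)$ with blocks $\Gamma_{II'}\in\cA$ such that
$$
\int\|\Gamma\|_F^2\le\int\|A\|_F^2,\qquad
T_bA=\sum_{I,I'}\omega^{-(|I|+|I'|)/2}\,b^Ib^{I'}\Gamma_{II'} .
$$
Take $\beta=\|\Gamma\|_F$, and let $V_I$ be the $I$-th block column of $\Gamma^{1/2}$ multiplied by $\omega^{-|I|/2}$.
\end{proof}

Now let $M=32m$. Divide the $M$ indices into eight groups of $4m$ indices each. Let $g(b)\in\bR^8$ be the vector of the sums of $b_j$ over the groups.

\begin{lemma}\label{lem:int}
There are vector-valued polynomials $\Pi_I$ on $\bR^8$, $|I|\le m$, and a constant $C$, all depending only on $m$, with the following property. Suppose that $F$ is a polynomial on $\bR^8$ of degree at most two in each variable, and $u(b)=\sum_{|I|\le m}b^Iu_I$ is a function with values in a Euclidean space such that
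$$
\bigl||u(b)|^2-F(g(b))\bigr|\le\zeta\quad\text{for all }b;
$$
then $U=\sum_{|I|\le m}\Pi_I\otimes u_I$ satisfies
$$
4^{-8}(F-C\zeta)\le|U|^2\le F+C\zeta\quad\text{on }[-1,1]^8 .
$$
\end{lemma}

\begin{proof}
Consider one group, and put $z_j=(1+b_j)/2$. For real $g$ let $s=2m+g/2$. Define a linear functional on the functions of this group of variables by
$$
\cE_g\prod_{j\in I}z_j=\prod_{i=0}^{|I|-1}\frac{s-i}{4m-i}.
$$
For $s=0,1,\dots,4m$ this is the mean over the set $\sum b_j=g$. If $\phi$ is a polynomial of degree at most two, then $\cE_g\phi(\sum b_j)=\phi(g)$ for all $g$. Indeed, both sides have degree at most two in $g$ and agree at $4m+1$ points.

Grigoriev's theorem \cite{Grig} states that $\cE_gf^2\ge0$ if $\deg f\le m$ and $m-1<s<3m+1$. So the polynomial matrix $\Omega(g)=(\cE_g\,b^Ib^{I'})_{|I|,|I'|\le m}$ is positive semidefinite on $[-2,2]$. By the matrix Markov--Luk\'acs theorem \cite{DS}, any such matrix has the form
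$$
\Omega=\Theta_0^\top\Theta_0+(4-g^2)\Theta_1^\top\Theta_1
$$
with polynomial matrices $\Theta_0,\Theta_1$. Let $\Theta$ consist of the rows of both. On $[-1,1]$ we have $\Theta^\top\Theta\le\Omega\le4\Theta^\top\Theta$.

For $g\in\bR^8$ put $\cE_g=\cE_{g_1}\otimes\dots\otimes\cE_{g_8}$. Let $\Pi_I(g)$ be the column of $\Theta(g_1)\otimes\dots\otimes\Theta(g_8)$ that corresponds to $I$. Taking Kronecker products of the last inequalities, we get
$$
|U(g)|^2\le\cE_g|u|^2\le4^8|U(g)|^2,\qquad g\in[-1,1]^8 .
$$
Moreover, $\cE_g$ takes the value $F(g)$ on the function $b\mapsto F(g(b))$. The functionals $\cE_g$, $g\in[-1,1]^8$, are uniformly bounded, so $|\cE_g|u|^2-F(g)|\le C\zeta$.
\end{proof}

\section{Construction of a localized factorization}

After an affine change of $p$ we may assume that $[0,1]^k\subset\cD$. We keep the original norm on $\cG$. Fix $\gamma\in(0,1)$ and put
\begin{equation}\label{m}
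m=3+\Bigl\lceil\frac{5+3k/2}{\gamma}\Bigr\rceil,\qquad M=32m,\qquad\nu=80m .
\end{equation}
From now on all constants depend only on $k$, $\gamma$ and $\cD$. Let $\cT$ be the set of affine maps $a:\bR^k\to\bR^2$ with $|a|\le1/2$ on $[0,1]^k$.

\begin{lemma}\label{lem:loc}
There are constants $c_1,c_2,C_2,\delta_0>0$ with the following property. Suppose that $0<\delta\le\delta_0$, $0<\varepsilon\le c_1\delta^{2+4\gamma}$, and the system \eqref{R} satisfies {\rm(a$'$)} and {\rm(b)} for $\cS_\nu$ and has order $N\le\delta^{-k}$. Let $P\subset[0,1]^k$ have at most $\delta^{-k}$ points. Then there are positive semidefinite matrices $A_p$, $p\in P$, and $B_a$, $a\in\cT$, such that
\begin{equation}\label{Phi}
\frac{c_2\,\delta^2}{\delta^2+|a(p)|^2}\le\tr A_pB_a\le\frac{C_2\,\delta^2}{\delta^2+|a(p)|^2}.
\end{equation}
These matrices have dimension at most $N+1$ and lie in one linear space of dimension at most $S+1$.
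\end{lemma}

\begin{proof}
We take $c_1\le1$ and $\delta_0^\gamma\le1/2$. The constants $C$ below do not depend on the further choice of $c_1$ and $\delta_0$.

{\it Step 1. The data.} For $y\in(\bR^4)^M$, let $y'\in\bR^\nu$ consist of the vectors $y_j$ of the first three groups, completed by zeros. Let $y''\in\bR^\nu$ consist of the vectors of the other five groups. For $x\in\bS^M$, let $g(x,y)\in\bR^8$ be the vector of the sums of $\langle x_j,y_j\rangle$ over the groups. We regard it as a pair $(\sigma,v)$. Then $\sigma$ is linear in $y'$ and $v$ is linear in $y''$.

By \eqref{F}, for $a\in\cT$ and $x\in\bS^M$ there is $G_{a,x}\in\cG$ with $\|G_{a,x}\|\le C$ and
$$
(y'\otimes y'')^\top G_{a,x}(p)(y'\otimes y'')=F_{a(p)}(g(x,y))
$$
identically in $y',y''\in\bR^\nu$; the added coordinates of $y'$ do not enter the right-hand side. By \eqref{sos}, for each $p\in\bR^k$ the same biquadratic form is represented by a positive semidefinite matrix. The difference of the two matrices gives a quadratic form that vanishes on all $y'\otimes y''$, so it is a linear combination of $2\times2$ minors. Thus $\mu(G_{a,x})\ge0$. By (b), the system accepts $c_0G_{a,x}+\varepsilon I_n$, where $c_0>0$ is a small constant.

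{\it Step 2. A first factorization.} This step is standard \cite{GPT,BDP}. Let $R$ be the block-diagonal matrix with blocks $R_1,\dots,R_J$ and one more block equal to the number $1$. For fixed $p\in P$ and $y\in\bS^M$, the linear function $(y'\otimes y'')^\top G(p)(y'\otimes y'')$ of $(G,\xi)$ is nonnegative on the nonempty set $\{R>0\}$. By semidefinite duality, it is identically equal to $\tr A(p,y)R(G,\xi)$ for some $A(p,y)\ge0$ with the same block structure. Let $c_0B(a,x)$ be the value of $R$ at a solution corresponding to $c_0G_{a,x}+\varepsilon I_n$. Then
\begin{equation}\label{fact}
\bigl|\tr A(p,y)B(a,x)-F_{a(p)}(g(x,y))\bigr|\le C\varepsilon .
\end{equation}

The function $F_{a(p)}(g(x,y))$ is bounded and Lipschitz in $y$, uniformly in $p,a,x$. Divide $\bS^M$ into finitely many Borel sets of diameter at most $\varepsilon$, and on each set replace $A(p,y)$ by its value at one point. Then \eqref{fact} remains true, and $A$ is Borel and takes finitely many values.

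Compress all matrices to the sum of the ranges of these values. Let $\bar A$ maximize the determinant over their convex hull. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $B$ by $\bar A^{1/2}B\bar A^{1/2}$. These operations preserve \eqref{fact} and the block structure, and they do not enlarge the blocks. Now $\bar A$ is the identity matrix. Its maximality gives $\tr(A-\bar A)\le0$, and \eqref{fact} bounds $\tr\bar AB$. Hence
\begin{equation}\label{norm}
\|A(p,y)\|_F\le\tr A(p,y)\le N+1,\qquad\tr B(a,x)\le C .
\end{equation}
Let $\cA$ be the resulting block-diagonal algebra. Then $\dim\cA\le S+1$.

{\it Step 3. Averaging.} Put $\rho=\delta^\gamma$ and apply Lemma~\ref{lem:avg} to each function $A(p,\cdot)$. This gives functions $\beta_p$ with $\int\sum_p\beta_p^2\le|P|(N+1)^2$. So we can fix one point $x$ such that
$$
\beta_p(x)\le2\delta^{-3k/2}\quad\text{for all }p\in P .
$$
Let $V_{p,I}$ be the corresponding matrices, and put $B_a=B(a,x)$. The matrices $V_{p,I}$ do not depend on $a$.

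Fix $p$ and $a$, and put $t=a(p)$. Consider $u_I=\rho^{-2}V_{p,I}B_a^{1/2}$ as vectors with the Frobenius norm. On the set over which $T_b$ averages, $g(x,y)=\rho\,g(b)$. The form $F_t$ is homogeneous of degree four. Therefore averaging \eqref{fact} gives
$$
\Bigl|\,\bigl|\textstyle\sum_Ib^Iu_I\bigr|^2-F_t(g(b))\Bigr|\le C\varepsilon\rho^{-4}\le Cc_1\delta^2 .
$$
In particular $|\sum_Ib^Iu_I|\le C$. For $|I|>m$, Lemma~\ref{lem:avg}, \eqref{norm} and \eqref{m} give
$$
|u_I|^2\le\rho^{-4}\|V_{p,I}\|_{op}^2\tr B_a\le C\rho^{m-3}\delta^{-3k/2}\le C\delta^5 .
$$
The number of sets $I$ is a constant. So the truncated sum $u(b)=\sum_{|I|\le m}b^Iu_I$ satisfies
$$
\bigl||u(b)|^2-F_t(g(b))\bigr|\le C(c_1\delta^2+\delta^{5/2}).
$$

{\it Step 4. The new factorization.} By Lemma~\ref{lem:int}, the polynomial $U=\sum_{|I|\le m}\Pi_I\otimes u_I$ satisfies \eqref{comp} with $C_0=2^8$ and $\theta^2=C(c_1+\delta^{1/2})\delta^2$. Its degree is bounded in terms of $m$. Also $r\le1$, because $|t|\le1/2$ and $\delta\le1/2$. Choose $c_1$ and $\delta_0$ so small that $\theta\le c_*\delta$. Lemma~\ref{lem:ex} gives
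$$
c_2\,\delta^2/r^2\le|\Delta U|^2\le C_2\,\delta^2/r^2 .
$$
On the other hand, $|\Delta U|^2=\tr A_pB_a$, where
$$
A_p=\rho^{-4}\sum_{|I|,|I'|\le m}\langle\Delta\Pi_I,\Delta\Pi_{I'}\rangle\,V_{p,I}^\top V_{p,I'} .
$$
This matrix is positive semidefinite, belongs to $\cA$, and does not depend on $a$.
\end{proof}

\section{Proof of the lower bound}

We now prove Theorem~\ref{th:main}. Take $\gamma=\eta/(2k)$. Then \eqref{m} gives $\nu=O(k^2/\eta)$. Define $\delta$ by $\varepsilon=c_1\delta^{2+4\gamma}$, and put $k'=\min(k,2)$. We show that for small $\delta$
\begin{equation}\label{goal}
N+1\ge\frac{c\,\delta^{-k'}}{\log(1/\delta)},\qquad S+1\ge c\,\delta^{-k}.
\end{equation}
Since $j/(2+4\gamma)\ge j/2-\eta/2$ for $1\le j\le k$, this proves the theorem. If $N>\delta^{-k}$, both inequalities are evident. Otherwise Lemma~\ref{lem:loc} applies.

\medskip
{\it The order.} We use a trace estimate of the type given in \cite{LWW}. Let $q=\lfloor1/\delta\rfloor$ and
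$$
P=\{0,\delta,\dots,(q-1)\delta\}^{k'}\times\{0\}^{k-k'} .
$$
For $p'\in P$, consider the map that sends $p$ to the first $k'$ coordinates of $(p-p')/4$, completed by zero if $k'=1$. It belongs to $\cT$. Denote its matrix $B_a$ by $B_{p'}$, and put $\hat A=\sum_pA_p$. By \eqref{Phi},
$$
\tr A_{p'}B_{p'}\ge c_2,\qquad
\tr\hat AB_{p'}\le\sum_{z\in\bZ^{k'},\ |z|_\infty<q}\frac{C_2}{1+|z|^2/16}\le C\log(1/\delta).
$$
Let $\lambda_p=\tr\hat A^+A_p$, where $\hat A^+$ is the pseudoinverse. Then $A_p\le\lambda_p\hat A$ and $\sum_p\lambda_p=\rank\hat A\le N+1$. Hence
$$
c_2q^{k'}\le\sum_p\tr A_pB_p\le\sum_p\lambda_p\tr\hat AB_p\le C(N+1)\log(1/\delta).
$$
This is the first inequality in \eqref{goal}.

\medskip
{\it The size.} Let $\chi_0\in(0,1]$ be a constant to be chosen below. Put
$$
q=\Bigl\lfloor\frac{\chi_0}{16\pi k\delta}\Bigr\rfloor,\qquad
\chi=16\pi kq\delta\le\chi_0,\qquad
P=\Bigl\{0,\frac1q,\dots,\frac{q-1}q\Bigr\}^k .
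$$
Then $|P|\le\delta^{-k}$. For $\alpha\in P$ and integers $j$ with $|j|\delta\le1/4$, the maps
$$
a_{\alpha,j}(p)=\Bigl(\frac{\langle\alpha,p\rangle}{8k}-j\delta,\ 0\Bigr)
$$
belong to $\cT$. Apply Lemma~\ref{lem:loc} with this set $P$, and define the complex $q^k\times q^k$ matrix
$$
\Psi(p,\alpha)=\tr\Bigl(A_p\sum_je^{-\bi\chi j}B_{a_{\alpha,j}}\Bigr),
$$
where $\bi$ is the imaginary unit. The row with index $p$ depends linearly on $A_p$, so $\rank\Psi\le S+1$.

Put $z=\langle\alpha,p\rangle/(8k\delta)\in[0,1/(8\delta)]$. By \eqref{Phi}, the numbers $\phi_j=\tr A_pB_{a_{\alpha,j}}$ satisfy
$$
\frac{c_2}{1+(z-j)^2}\le\phi_j\le\frac{C_2}{1+(z-j)^2}.
$$
Thus $|\Psi(p,\alpha)|\le C$. Consider the sum
$$
\operatorname{Re}\bigl(e^{\bi\chi z}\Psi(p,\alpha)\bigr)=\sum_j\phi_j\cos\chi(z-j).
$$
For $\delta\le1/4$ the integer nearest to $z$ is an admissible $j$, and its term is at least $c_2/2$. All terms with $|z-j|\le1/\chi_0$ are nonnegative. The moduli of the remaining terms add up to at most $C\chi_0$. We choose $\chi_0$ so that $C\chi_0\le c_2/4$. The whole sum is then at least $c_2/4$ for all $p$ and $\alpha$.

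Finally, $e^{\bi\chi z}=\exp(2\pi\bi\langle q\alpha,qp\rangle/q)$ is the entry of the Fourier matrix of the group $(\bZ/q\bZ)^k$. This matrix has operator norm $q^{k/2}$. The trace norm of $\Psi$ does not exceed $(\rank\Psi)^{1/2}\|\Psi\|_F$. Therefore
$$
\frac{c_2}{4}\,q^{2k}\le\Bigl|\sum_{p,\alpha}e^{\bi\chi z}\Psi(p,\alpha)\Bigr|
\le q^{k/2}(S+1)^{1/2}\,Cq^k .
$$
Hence $S+1\ge cq^k\ge c'\delta^{-k}$. This is the second inequality in \eqref{goal}, and Theorem~\ref{th:main} is proved. \hfill$\square$

\end{document}
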